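\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mup}{\mu_{\rm par}}

\title{How Far Can Second-Order gph-Regularity Be Weakened?\\
An O-minimal Dichotomy for No-Gap Optimality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order gph-regularity, introduced by Liu, Xu and Zhang, is preserved by composition and allows quadratic growth to be checked along parabolas. We prove a converse. Let $G$ be a Lipschitz, second-order directionally differentiable mapping on $\R^n$ that is semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. If $G$ is not gph-regular, then at most $2n$ evaluations of $G$, combined with quadratic polynomials and one maximum, give a function that grows quadratically along every parabola through a point, with a uniform constant, and has no local minimum there. A semialgebraic example shows that $n/2$ evaluations can be necessary. Polynomial boundedness cannot be dropped. Using logarithms, we construct a continuum of strictly larger classes, closed under composition and Lipschitz inversion, in which the parabolic conditions remain valid. No two of them can be merged. Thus an o-minimal structure has a largest no-gap calculus exactly when it is polynomially bounded. For a lower-level solution mapping satisfying the assumptions on $G$, gph-regularity is necessary and sufficient for the parabolic sufficient condition to be valid in all bilevel programs formed from copies of that follower, under metric subregularity of the upper-level constraints.
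\end{abstract}

\section{Introduction}

A second-order sufficient condition certifies a local minimizer from the behavior of the problem along a small family of curves. Since the work of Ben-Tal and Zowe \cite{BZ}, the usual family consists of the parabolas $x^*+td+\frac12t^2w$. A sequence can approach $x^*$ in the direction $d$ without following any parabola, so a regularity assumption is needed before parabolas can certify anything. This paper asks how weak that assumption can be.

We consider problems of the form
\[
(P)\qquad \min\ f(x)\quad {\rm s.t.}\quad G(x)\in K,
\]
with feasible set $\Psi$, where $K$ is closed and $f$ and $G$ are locally Lipschitz and second-order directionally differentiable. The mapping $G$ may contain an implicit object, such as the solution mapping of a lower-level problem. An assumption is then most useful if it can be verified once for that object and is inherited by every model built from it.

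For smooth data, Bonnans, Cominetti and Shapiro \cite{BCS,BS} closed the gap between the necessary and the sufficient parabolic condition by assuming outer second-order regularity of $K$. Nonconvex sets are treated in \cite{GYZ}. The related notion of parabolic regularity \cite[Chapter 13]{RW} has a calculus for smooth inner mappings \cite{MMS}; see \cite{LP} for some nonsmooth ones. Another approach leaves parabolas and uses asymptotic second-order tangent cones \cite{Penot} or second subderivatives \cite{Benko23,Benko26}. For nonsmooth inequality constraints, the one-sided property of second-order epi-regularity is used in \cite{RS,MZ}.

The closest work is that of Liu, Xu and Zhang \cite{LXZ}, who introduced the two-sided property of second-order gph-regularity. They showed that it holds for piecewise $C^2$ mappings and passes to compositions and to the inverses given by Clarke's theorem. They derived no-gap conditions for $(P)$ from it and applied them to bilevel programs. Their results show that gph-regularity is sufficient. We know of no earlier result on whether a weaker property could support the same calculus and the same conditions.

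To make the question precise, call a class of Lipschitz, second-order directionally differentiable germs a \emph{calculus} if it contains the polynomials and the maximum and is closed under composition and pairing. Call it \emph{no-gap} if the quadratic growth modulus of each scalar member can be computed along parabolas. We prove three results.

First, gph-regularity cannot be weakened for semialgebraic or subanalytic mappings, or in any polynomially bounded o-minimal structure. Every mapping $G$ of this kind on $\R^n$ that is not gph-regular produces a point that passes the parabolic test with a uniform margin and is not a local minimizer (Theorem \ref{thm:main}). The offending function is a maximum of expressions formed from quadratic polynomials and at most $2n$ values of $G$.

Second, the number $2n$ has the right order. For every $n\ge3$ there is a semialgebraic $G$ on $\R^n$ that is not gph-regular and creates no gap as long as it is evaluated fewer than $n/2$ times (Theorem \ref{thm:lower}).

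Third, gph-regularity can be weakened as soon as logarithms are allowed, but then there is no weakest replacement. We construct a continuum of no-gap calculi that strictly contain the gph-regular class and are closed under Lipschitz inversion, and any calculus containing two of them has a gap (Theorem \ref{thm:exp}). By Miller's growth dichotomy \cite{Miller1}, an o-minimal structure therefore has a largest no-gap calculus if and only if it is polynomially bounded (Corollary \ref{cor:dich}).

These statements concern classes closed under composition. A single function can have no gap without being gph-regular, as the Euclidean norm shows.

The proofs use coordinates $r_1,\dots,r_k$ in which the coordinate lines are parabolas. These are the usual monomial coordinates of an iterated blow-up, and the associated expansions are second-order relatives of Nesterov's lexicographic derivatives \cite{Nesterov}. After a reduction, failure of gph-regularity means that a function $a(r)$ has no finite limit at $r=0$. We show that along every relevant parabola, $a$ is asymptotically unchanged when some $r_j$ is doubled. We also show that the mixed difference of $a$ in all $k$ coordinates does not tend to zero. Two evaluations per coordinate then distinguish a bad sequence from all parabolas.

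Section \ref{sec2} sets up these tools. Section \ref{sec3} proves the necessity theorem, and Section \ref{sec4} contains the two constructions. Section \ref{sec5} treats bilevel programs, and Section \ref{sec6} concludes.

\section{Preliminaries and preliminary results}\label{sec2}

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. The reference point is always the origin, and mappings are germs at the origin with $g(0)=0$. A \emph{parabola} is a curve $t\mapsto td+t^2w$ with $d\ne0$, considered for small $t>0$. A mapping is \emph{piecewise linear} if it is a continuous selection of finitely many linear mappings.

Let $\cD$ be the class of locally Lipschitz germs $g:\R^n\to\R^m$, in all dimensions, that are second-order directionally differentiable at $0$. Omitting the base point from the derivatives, this means that for all $d,w\in\R^n$,
\begin{equation}\label{eq:par}
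g(td+\tfrac12t^2w)=tg'(d)+\tfrac12t^2g''(d,w)+o(t^2)\qquad(t\downarrow0).
\end{equation}

\begin{definition}[{Second-order gph-regularity \cite[Definition 2.8]{LXZ}}]
A germ $g\in\cD$ is \emph{gph-regular} if, for every $d$, (\ref{eq:par}) remains true when $w$ is replaced by any path $w(t)$ with $tw(t)\to0$. Equivalently, for every $d$ the remainder divided by $t^2$ tends to zero as $(t,tw)\to0$. The class of these germs is denoted by $\cG$.
\end{definition}

For $(P)$ with $0\in\Psi$, the tangent cone $\cT_\Psi$ consists of the limits of $x^\nu/t_\nu$ with $x^\nu\in\Psi$ and $t_\nu\downarrow0$. The outer second-order tangent set $\cT^2_\Psi(d)$ consists of the limits of $2(x^\nu-t_\nu d)/t_\nu^2$. The metric subregularity constraint qualification (MSCQ) requires $d(x,\Psi)\le C\,d(G(x),K)$ near $0$. The sufficient condition of \cite[Theorem 3.7]{LXZ} is
\begin{equation}\label{eq:S}
\begin{aligned}
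&f'(d)\ge0&&\text{for all }d\in\cT_\Psi,\\
&\inf\{f''(d,w):w\in\cT^2_\Psi(d)\}>0&&\text{for all }d\in\cT_\Psi\setminus\{0\}\text{ with }f'(d)=0.
\end{aligned}
\end{equation}

For a scalar $f\in\cD$, define the growth moduli
\[
\mu(f):=\liminf_{x\to0,\ x\neq0}\frac{f(x)}{\|x\|^2},\qquad
\mup(f):=\inf_{d\ne0,\ w}\ \lim_{t\downarrow0}\frac{f(td+t^2w)}{t^2\|d\|^2},
\]
with values in $[-\infty,\infty]$. Clearly $\mu(f)\le\mup(f)$. The inequality $\mup(f)>0$ is (\ref{eq:S}) for $\Psi=\R^n$, strengthened by a margin that is uniform in $d$.

\begin{definition}[No-gap calculus]
A \emph{calculus} is a subclass of $\cD$ that contains $\max\{x_1,x_2\}$ and all polynomial mappings vanishing at $0$, and is closed under composition and under the pairing $x\mapsto(g(x),h(x))$. It is \emph{no-gap} if $\mu(f)=\mup(f)$ for each scalar member $f$.
\end{definition}

Both $\cD$ and $\cG$ are calculi, and $\cG$ contains the $C^2$ germs \cite[Section 2]{LXZ}. Applying \cite[Theorem 3.7]{LXZ} to $f-c\|\cdot\|^2$ with $c<\mup(f)$ shows that $\cG$ is no-gap. This also follows from Theorem \ref{thm:exp} below.

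\subsection{Flag mappings}

For $u\in\R^k$ we always put $u_{k+1}:=u_1^2$. On the positive orthant we use the ratios
\[
r_j=r_j(u):=u_{j+1}/u_j,\qquad j\in[k].
\]
They are coordinates, since $u_1=r_1\cdots r_k$ and $u_j=u_1^2/(r_j\cdots r_k)$. Set
\[
U_\eps:=\{u\in(0,\infty)^k:\ r_j(u)<\eps\text{ for all }j\in[k]\}.
\]
Thus $r\to0$ means $1\gg u_1\gg u_2\gg\dots\gg u_k\gg u_1^2$.

\begin{definition}[Flag mappings]
A \emph{flag mapping} of length $k$ is a mapping $\theta(u)=\sum_{j=1}^{k+1}u_jv_j$ on $\R^k$, with arbitrary vectors $v_j$. A germ $g$ \emph{expands along} $\theta$ if there is a flag mapping $\tilde\theta(u)=\sum_{j=1}^{k+1}u_j\tilde v_j$ such that
\begin{equation}\label{eq:exp}
g(\theta(u))=\tilde\theta(u)+o(u_1^2)\qquad\text{as }r\to0.
\end{equation}
\end{definition}

A locally Lipschitz germ belongs to $\cD$ exactly when it expands along all flag mappings of length one. We record five elementary facts.

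\begin{itemize}
\item[(F1)] A nonzero scalar flag mapping equals $(c+o(1))u_j$ as $r\to0$, where $cu_j$ is its first nonzero term. In particular, its quotient by $u_1^2$ has a limit in $[-\infty,\infty]$.

\item[(F2)] Let $r_j\downarrow0$ with the other ratios fixed, and put $t=u_1$. Then $u_1,\dots,u_j$ are proportional to $t$, and $u_{j+1},\dots,u_{k+1}$ are proportional to $t^2$. So $\theta(u)$ traces a parabola if $v_1,\dots,v_k$ are linearly independent. For $j=1$ its direction is $v_1$.

\item[(F3)] Let $k\ge2$ and fix $r_j=s$. Eliminate $u_{j+1}=su_j$ if $j<k$, and $u_k=u_1^2/s$ if $j=k$. Then $\theta$ becomes a flag mapping of length $k-1$, whose ratios tend to zero exactly when the $r_i$ with $i\ne j$ do.

\item[(F4)] If $g$ is piecewise linear, then $g\circ\theta$ equals a flag mapping on some $U_\eps$. Indeed, each component is a continuous selection of finitely many scalar flag mappings. By (F1), distinct ones never agree on the connected set $U_\eps$ when $\eps$ is small.

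\item[(F5)] If $g\in\cD$ and $g'=0$, then $g$ expands along $\theta$ exactly when $g(\theta(u))/u_1^2$ has a finite limit as $r\to0$. To see this, replace $u\in U_\eps$ by $\sigma u$ in (\ref{eq:exp}), divide by $\sigma$ and let $\sigma\downarrow0$. This gives $\sum_{j\le k}u_j\tilde v_j=0$ on $U_\eps$ for small $\eps$, so $\tilde v_1=\dots=\tilde v_k=0$.
\end{itemize}

The following decomposition of sequences is a standard compactness argument.

\begin{lemma}\label{lem:seq}
{\rm(i)} Every sequence $w^\nu$ in a Euclidean space has a subsequence of the form $\sum_{j=1}^l\omega_j^\nu v_j+v+o(1)$, where $l\ge0$, the $v_j$ are orthonormal, $\omega_j^\nu\to+\infty$ and $\omega^\nu_{j+1}/\omega^\nu_j\to0$.

{\rm(ii)} Every sequence $x^\nu\to0$ in $\R^n\setminus\{0\}$ has a subsequence of the form $\theta(u^\nu)+o((u_1^\nu)^2)$, where $\theta$ is a flag mapping of length $k\le n$ with $v_1,\dots,v_k$ orthonormal, $r(u^\nu)\to0$ and $u_1^\nu/\|x^\nu\|\to1$.
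\end{lemma}

\begin{proof}
(i) If a subsequence converges, take $l=0$. Otherwise assume $w^\nu/\|w^\nu\|\to v_1$ and put $\omega_1^\nu=\langle w^\nu,v_1\rangle$. The projection of $w^\nu$ onto $v_1^\perp$ is $o(\omega_1^\nu)$, and we conclude by induction on the dimension.

(ii) Apply (i) to $x^\nu/\|x^\nu\|^2$, and put $k=l$, $u_j^\nu=\|x^\nu\|^2\omega_j^\nu$ for $j\in[k]$, and $v_{k+1}=v$.
\end{proof}

\begin{proposition}\label{prop:flag}
For a locally Lipschitz germ $g$ on $\R^n$, the following are equivalent:
\begin{itemize}
\item[(i)] $g\in\cG$;
\item[(ii)] $g$ expands along every flag mapping;
\item[(iii)] $g$ expands along every flag mapping of length at most $n$.
\end{itemize}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). We use induction on the length $k$; the case $k=1$ is (\ref{eq:par}). For $k\ge2$, the numbers $\omega_j:=u_j/u_1^2$, $2\le j\le k+1$, depend only on $r':=(r_2,\dots,r_k)$. With $w(r'):=\sum_{j\ge2}\omega_jv_j$ we have $\theta(u)=u_1v_1+u_1^2w(r')$. Both $u_1$ and $u_1w(r')$ are $O(r_1)$, uniformly for $r'\in(0,1)^{k-1}$. Put $\psi(r'):=\frac12g''(v_1,2w(r'))$. By gph-regularity,
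\[
\|g(\theta(u))-u_1g'(v_1)-u_1^2\psi(r')\|\le\delta(r_1)u_1^2,\qquad\text{where }\delta(s)\to0\text{ as }s\downarrow0.
\]
Fix a small $r_1=s$. By (F3), the induction hypothesis and $u_1=u_2/s$, there are vectors $c_j(s)$ with
\[
\limsup_{r'\to0}\Big\|\psi(r')-\sum_{j=2}^{k+1}\omega_jc_j(s)\Big\|\le\delta(s).
\]
Compare two values $s,\tilde s$, using $\omega_2\gg\dots\gg\omega_k\gg\omega_{k+1}=1$. It follows that $c_2,\dots,c_k$ do not depend on $s$ and that $\|c_{k+1}(s)-c_{k+1}(\tilde s)\|\le\delta(s)+\delta(\tilde s)$. So $c_{k+1}(s)$ has a limit $c_{k+1}$ as $s\downarrow0$, and $\psi(r')=\sum_{j\ge2}\omega_jc_j+o(1)$. This gives (\ref{eq:exp}).

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Length one gives $g\in\cD$. It suffices to verify the remainder estimate along a subsequence of any given sequence.

Let $d\ne0$, $t_\nu\downarrow0$ and $t_\nu w^\nu\to0$. By Lemma \ref{lem:seq}(i) in $d^\perp$, we may write
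\[
w^\nu=\lambda_\nu d+\sum_{j=2}^k\omega_j^\nu v_j+v_{k+1}+o(1),\qquad k\le n,\quad t_\nu\lambda_\nu\to0,\quad t_\nu\omega_j^\nu\to0.
\]
Put $v_1=d$ and $u=(t+t^2\lambda_\nu,t^2\omega_2^\nu,\dots,t^2\omega_k^\nu)$. As $\nu\to\infty$, uniformly in $t\in(0,t_\nu]$, we have $r(u)\to0$, $u_1/t\to1$ and $td+t^2w^\nu=\theta(u)+o(t^2)$. Hence (\ref{eq:exp}) gives vectors $c^\nu$ and numbers $\delta_\nu\to0$ with
\[
\|g(td+t^2w^\nu)-t\tilde v_1-t^2c^\nu\|\le\delta_\nu t^2\qquad(0<t\le t_\nu).
\]
Letting $t\downarrow0$ shows that $\tilde v_1=g'(d)$ and $\|c^\nu-\frac12g''(d,2w^\nu)\|\le\delta_\nu$. Taking $t=t_\nu$ gives the required estimate.

For $d=0$ we have $g''(0,w)=g'(w)$ and $t^2w=o(t)$, so it suffices to prove $g(x)-g'(x)=O(\|x\|^2)$. For a sequence as in Lemma \ref{lem:seq}(ii), apply (\ref{eq:exp}) at $\sigma u^\nu$. Uniformly in $\sigma\in(0,1]$,
\[
g(\sigma x^\nu)/\sigma=\sum_{j\le k}u_j^\nu\tilde v_j+O(\|x^\nu\|^2).
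\]
Comparing $\sigma=1$ with $\sigma\downarrow0$ finishes the proof.
\end{proof}

The next lemma produces gaps.

\begin{lemma}\label{lem:test}
Let $E_1,\dots,E_l\in\cD$ be scalar germs on $\R^k$, and let $\eps,\delta>0$. Assume that
\begin{itemize}
\item[(a)] no parabola lies in $\{u\in U_\eps:E_i(u)<0\text{ for all }i\}$ for all small $t>0$;
\item[(b)] there is a sequence with $r(u^\nu)\to0$ and $E_i(u^\nu)\le-\delta(u_1^\nu)^2$ for all $i$.
\end{itemize}
Put $\eta=\frac12\min\{\delta,1\}$ and
\[
f(u):=\max\{E_1(u),\dots,E_l(u),\ u_2-\eps u_1,\ \dots,\ u_{k+1}-\eps u_k\}+\eta\|u\|^2 .
\]
Then $\mu(f)<0<\mup(f)$.
\end{lemma}

\begin{proof}
Let $f_0$ denote the maximum. The set $\{f_0<0\}$ is the set in (a), so $\mup(f_0)\ge0$. Along the sequence in (b), eventually $u_{j+1}-\eps u_j\le-u_{j+1}\le-u_1^2$ for all $j$, and $\|u\|/u_1\to1$. Thus $\mu(f_0)\le-2\eta$.
\end{proof}

\subsection{Definable mappings}

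O-minimal structures are taken on the real field, and definability allows real parameters; see \cite{vdD,vdDM}. A structure is \emph{polynomially bounded} if every definable function of one variable is $O(t^N)$ at $+\infty$ for some $N$. The semialgebraic sets and the globally subanalytic sets are examples. A germ is definable if one of its representatives is. We use the following results.

\begin{itemize}
\item[(O1)] Definable subsets of $\R$ are finite unions of points and intervals. For each $p$, a definable function is $C^p$ on the cells of a finite cell decomposition. A definable family of nonempty sets has a definable selection \cite{vdD}.
\item[(O2)] Let the structure be polynomially bounded and let $h:A\times(0,t_0)\to\R$ be definable. There is a finite set of exponents $e$ such that each $h(a,\cdot)$ either vanishes for small $t$ or is asymptotic to $ct^e$ as $t\downarrow0$, for some $c\ne0$ and one of these $e$ \cite{Miller2}, \cite[Section 4]{vdDM}.
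\item[(O3)] If the structure is not polynomially bounded, then $\exp$ is definable \cite{Miller1}.
\end{itemize}

\begin{lemma}\label{lem:unif}
Let $I$ be an open interval, and let $\varphi:(0,t_0)\times I\to\R$ be definable with finite limits $\varphi_0(s)=\lim_{t\downarrow0}\varphi(t,s)$.
\begin{itemize}
\item[(i)] For each $\delta>0$ there is a finite set $Z$ such that, on every compact subset of $I\setminus Z$, one has $|\varphi(t,\cdot)-\varphi_0|\le\delta$ for all small $t$.
\item[(ii)] For all but countably many $s_0\in I$, one has $\varphi(t,s)\to\varphi_0(s_0)$ as $(t,s)\to(0,s_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
The supremum of those $\tau\le t_0$ for which $|\varphi(\cdot,s)-\varphi_0(s)|\le\delta$ on $(0,\tau)$ is a positive definable function of $s$. It is continuous outside a finite set, which proves (i). For (ii), remove these sets for $\delta=1,\frac12,\frac13,\dots$ and the discontinuities of $\varphi_0$.
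\end{proof}

\section{Necessity of second-order gph-regularity}\label{sec3}

In this section, definability refers to a fixed polynomially bounded o-minimal structure. For $j\in[k]$, the linear mapping
\[
S_ju:=(2u_1,\dots,2u_j,4u_{j+1},\dots,4u_k)
\]
doubles $r_j$ and leaves the other ratios unchanged. We regard functions on the positive orthant as functions of $u$ or of $r$, and write $\Delta_jb:=b\circ S_j-b$. These difference operators commute.

The first lemma says that a definable function cannot change its value through many doublings that each have a vanishing effect. It is the only place where polynomial boundedness is used.

\begin{lemma}\label{lem:double}
Let $k\ge2$, $j\in[k]$, and let $b$ be continuous and definable on $(0,\eps)^k$. Suppose that $\Delta_jb(r)\to0$ as $r\to0$. Suppose also that, for each small $s>0$, $b(r)$ has a finite limit $b_0(s)$ when $r_j=s$ and the other ratios tend to zero. Then $b_0(s)$ has a finite limit $\ell$ as $s\downarrow0$, and $b(r)\to\ell$ as $r\to0$.
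\end{lemma}

\begin{proof}
The function $b_0$ is definable, and $b_0(2s)-b_0(s)\to0$. This excludes $b_0(s)\sim cs^e$ with $e<0$. By (O2), $b_0$ has a finite limit, which we may take to be $0$.

Suppose that $b$ does not tend to $0$. After a change of sign, (O1) gives $\delta>0$ and a definable curve $r(t)\to0$ with $b(r(t))\ge4\delta$. Let $\varphi(t,s)$ be the value of $b$ at the point obtained from $r(t)$ by replacing the $j$th coordinate with $s$. Then $\varphi(t,s)\to b_0(s)$ as $t\downarrow0$. Choose $s_0>0$ so that $b_0\le\delta$ on $(0,s_0]$ and this interval misses the set $Z$ of Lemma \ref{lem:unif}(i). For $\beta\in(2\delta,4\delta)$ and small $t$, put
\[
s_\beta(t):=\max\{s\in(0,s_0]:\varphi(t,s)\ge\beta\}.
\]
The set contains $r_j(t)$, so $s_\beta(t)$ is a positive definable function of $(\beta,t)$. For every $s_1\in(0,s_0)$ we have $\varphi(t,\cdot)\le2\delta$ on $[s_1,s_0]$ when $t$ is small. Hence $s_\beta(t)\to0$.

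Take $\beta<\beta'$ in $(2\delta,4\delta)$ and a positive integer $l$. Since $\Delta_jb\to0$,
\[
\varphi(t,2^ls_{\beta'}(t))=\varphi(t,s_{\beta'}(t))+o(1)\ge\beta
\]
for small $t$, so $s_\beta(t)\ge2^ls_{\beta'}(t)$. Thus $s_\beta(t)/s_{\beta'}(t)\to\infty$. The functions $s_\beta$ have pairwise different exponents, contrary to (O2).
\end{proof}

The second lemma controls the parabolas inside $U_\eps$. For $j\in[k]$, set
\[
D_j(\eps):=\{d\in\R^k:\ d_1,\dots,d_j>0,\quad d_{i+1}\le\eps d_i\ \ (i<j),\quad d_i=0\ \ (i>j)\}.
\]
The direction of a parabola contained in $U_\eps$ belongs to one of these sets.

\begin{lemma}\label{lem:inv}
Let $g\in\cD$ be a definable scalar germ on $\R^k$ with $g'=0$. Suppose that $g$ expands along every flag mapping of length less than $k$. Then there is $\eps>0$ such that, for all $j\in[k]$ and $d\in D_j(\eps)$, the limit
\[
\psi(d,w):=\lim_{t\downarrow0}g(td+t^2w)/t^2
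\]
does not depend on $w_1,\dots,w_j$.
\end{lemma}

\begin{proof}
The substitutions $t\mapsto ct$ and $t\mapsto t+\lambda t^2$ give
\begin{equation}\label{eq:rep}
\psi(cd,c^2w)=c^2\psi(d,w)\quad(c>0),\qquad\psi(d,w+\lambda d)=\psi(d,w).
\end{equation}
This settles $j=1$ and allows us to normalize $d_1=1$.

Suppose that the assertion fails for some $j\ge2$ and arbitrarily small $\eps$. Put $V=\R^j\times\{0\}$. By (O1), there is a definable $C^j$ curve $d(s)\in D_j(s)$, $0<s<\bar s<1$, with $d_1(s)=1$, such that $\psi(d(s),\cdot)$ is never invariant under all translations in $V$.

Let $W_i$ be the Wronskian of $d_1,\dots,d_i$, for $i\le j$. After decreasing $\bar s$, each $W_i$ vanishes identically or nowhere, and $W_1=1$. If $i$ were the first index with $W_i\equiv0$, then $d_1,\dots,d_{i-1}$ would be a fundamental system of a linear differential equation that $d_i$ also solves. So $d_i$ would be a linear combination of them with constant coefficients. This is impossible because $d_1\gg\dots\gg d_i>0$ as $s\downarrow0$. Hence $W_j$ vanishes nowhere.

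By Lemma \ref{lem:unif}(ii), we can choose $s_0\in(0,\bar s)$ such that
\begin{equation}\label{eq:gen}
g(td(s)+t^2w)/t^2\to\psi(d(s_0),w)\qquad\text{as }(t,s)\to(0,s_0)
\end{equation}
for every $w\in\mathbb Q^k$. Since $g$ is Lipschitz, this holds for every $w\in\R^k$. The Taylor coefficients $v_l:=d^{(l-1)}(s_0)/(l-1)!$, $l\in[j]$, form a basis of $V$.

Fix $i\in[j-1]$. Since $i<k$, (F5) shows that for each $v\in\R^k$ the limit
\[
\Lambda(v):=\lim_{r\to0}\ g(u_1v_1+\dots+u_iv_i+u_1^2v)/u_1^2\qquad(u\in\R^i)
\]
exists. For $c>0$, put $\sigma=(ct)^{1/i}$ and $u_l=t\sigma^{l-1}$, $l\in[i]$. The ratios of $u$ are $\sigma,\dots,\sigma,\sigma/c$, and they tend to zero with $t$. By Taylor's formula,
\[
td(s_0+\sigma)+t^2w=u_1v_1+\dots+u_iv_i+t^2(w+cv_{i+1})+o(t^2).
\]
Together with (\ref{eq:gen}), this yields $\psi(d(s_0),w)=\Lambda(w+cv_{i+1})$ for all $w$ and all $c>0$. For $\lambda\in\R$ and $c>|\lambda|$ we get
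\[
\psi(d(s_0),w+\lambda v_{i+1})=\Lambda(w+(\lambda+c)v_{i+1})=\psi(d(s_0),w).
\]
So $\psi(d(s_0),\cdot)$ is invariant along $v_2,\dots,v_j$. By (\ref{eq:rep}) it is also invariant along $v_1$, and hence along $V$. This contradicts the choice of the curve.
\end{proof}

We can now prove the main result. By a quadratic mapping we mean a polynomial mapping of degree at most two that vanishes at $0$.

\begin{theorem}[Necessity of gph-regularity]\label{thm:main}
Let $G:\R^n\to\R^m$ belong to $\cD$ and be definable in a polynomially bounded o-minimal structure. Suppose that $G$ is not gph-regular. Then there are $k\le n$, $N\le2n$, quadratic mappings $\theta_1,\dots,\theta_N:\R^k\to\R^n$, quadratic functions $q_i$ and vectors $a_{il}\in\R^m$ such that
\begin{equation}\label{eq:f}
f(u):=\max_{i\in[2k]}\Big\{q_i(u)+\sum_{l=1}^N\langle a_{il},G(\theta_l(u))\rangle\Big\}
\end{equation}
satisfies $\mu(f)<0<\mup(f)$. In particular, $f$ satisfies {\rm(\ref{eq:S})} on $\R^k$, and $0$ is not a local minimizer of $f$.
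\end{theorem}

\begin{proof}
Some component of $G$ is not gph-regular, so we may assume $m=1$. The derivative $G'$ is definable, Lipschitz and positively homogeneous.

\medskip\noindent
\emph{Case 1: $G'$ is not piecewise linear.} Then $n\ge2$. Take a $C^2$ cell decomposition for $G'$. If the Hessian vanished on every open cell, then $G'$ would be linear on each of them by homogeneity, and piecewise linear by continuity. So there are $d,e\in\R^n$ such that $p(s):=G'(d+se)$ is $C^2$ near $0$ with $p''\neq0$. By Lemma \ref{lem:unif}(ii), after replacing $d$ with a nearby point $d+s_0e$, there is $c\in\R$ with
\[
G(t(d+se))=tp(s)+(c+o(1))t^2\qquad\text{as }(t,s)\to(0,0).
\]
Take $k=2$ and define
\[
E(u):=\frac{2}{p''(0)}\big(G(u_1d+u_2e)-p(0)u_1-p'(0)u_2-cu_1^2\big),\qquad
h(s):=\frac{2}{p''(0)}\big(p(s)-p(0)-p'(0)s\big).
\]
Then $h(s)=s^2+o(s^2)$, and $E(u)=u_1h(r_1)+o(u_1^2)$ as $(u_1,r_1)\to0$. Choose $\eps$ with $h>0$ on $(0,\eps]$.

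Along a parabola in $U_\eps$ there are two possibilities. If $r_1\to s\in(0,\eps]$, then $E/u_1\to h(s)>0$, so $E/u_1^2\to+\infty$. Otherwise $r_1=O(u_1)$, so $E/u_1^2\to0$. On the curve $r_1=r_2\to0$, however, $u_1=r_1^2$ and $E/u_1^2\to1$. Lemma \ref{lem:test} applies to $E_1=\frac12u_1^2-E$ and $E_2=E-2u_1^2$. It gives (\ref{eq:f}) with $N=1$.

\medskip\noindent
\emph{Case 2: $G'$ is piecewise linear.} We proceed in three steps.

\emph{Step 1: a shortest flag without an expansion.} The definable germ $G_0:=G-G'$ belongs to $\cD$ and has derivative zero. By (F4) and Proposition \ref{prop:flag}, it fails to expand along some flag mapping $\theta$. Choose $\theta$ of minimal length $k$; then $2\le k\le n$. Put
\[
g:=G_0\circ\theta,\qquad a:=g(u)/u_1^2 .
\]
Then $g\in\cD$, $g'=0$, and $a$ has no finite limit as $r\to0$.

The polynomial mapping $\theta$ expands along every flag mapping, and $G_0$ is Lipschitz. By minimality of $k$, the germ $g$ therefore expands along every flag mapping of length less than $k$. By (F3) and (F5), for every $j$ and $s$ the function $a$ has a finite limit when $r_j=s$ and the other ratios tend to zero.

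\emph{Step 2: a sequence that is sensitive to every doubling.} Put $a_0=a$ and $a_j=\Delta_j\cdots\Delta_1a$. We claim that $a_k$ does not tend to zero as $r\to0$.

For $j\ge2$, the value of $a_{j-1}$ on a slice $r_j=s$ is a linear combination of values of $a$ on the same slice, with coefficients summing to zero. So its limit on that slice is zero. By Lemma \ref{lem:double}, $a_j\to0$ implies $a_{j-1}\to0$. Hence $a_k\to0$ would imply $\Delta_1a\to0$. One more application of Lemma \ref{lem:double} would give a finite limit of $a$. This proves the claim.

Choose $\delta>0$ and a sequence with $r(u^\nu)\to0$ and $|a_k(u^\nu)|\ge2^k\delta$. For $I\subseteq[k]$ write $S_I=\prod_{i\in I}S_i$. For each $j$, the function $a_k$ is a signed sum of the $2^{k-1}$ functions $(\Delta_ja)\circ S_I$ with $I\subseteq[k]\setminus\{j\}$. After passing to a subsequence, there are sets $I_j\subseteq[k]\setminus\{j\}$ and signs $\sigma_j$ such that
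\[
\sigma_j(\Delta_ja)(S_{I_j}u^\nu)\ge2\delta\qquad\text{for all }j\in[k]\text{ and all }\nu.
\]
Define
\begin{equation}\label{eq:Ej}
E_j(u):=\delta u_1^2-\sigma_j4^{-|I_j|}\Big(\tfrac14g(S_jS_{I_j}u)-g(S_{I_j}u)\Big).
\end{equation}
On the positive orthant, $E_j(u)/u_1^2=\delta-\sigma_j(\Delta_ja)(S_{I_j}u)$. Thus condition (b) of Lemma \ref{lem:test} holds.

\emph{Step 3: every parabola is insensitive to some doubling.} Take $\eps$ as in Lemma \ref{lem:inv}. Let $u(t)=td+t^2w$ be a parabola in the positive orthant with $d\in D_j(\eps)$. Then
\[
S_ju(t)=(2t)d+(2t)^2\tilde w,\qquad\tilde w=(w_1/2,\dots,w_j/2,w_{j+1},\dots,w_k),
\]
and therefore
\begin{equation}\label{eq:ins}
(\Delta_ja)(u(t))\to\frac{\psi(d,\tilde w)-\psi(d,w)}{d_1^2}=0.
\end{equation}
Now take any parabola in $U_{\eps/2}$. Its direction lies in $D_j(\eps/2)$ for some $j$, so its image under $S_{I_j}$ is a parabola with direction in $D_j(\eps)$. By (\ref{eq:ins}), $E_j/u_1^2\to\delta>0$ along the original parabola. Thus condition (a) of Lemma \ref{lem:test} holds on $U_{\eps/2}$.

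It remains to remove $G'$ from (\ref{eq:Ej}). By (F4), we may take $\eps$ so small that $G'\circ\theta$ equals a quadratic function $q$ on $U_\eps$. Since $S_IU_{\eps/2}\subseteq U_\eps$ for every $I$, replacing $g$ with $G\circ\theta-q$ does not change $E_j$ on $U_{\eps/2}$. Conditions (a) and (b) are therefore preserved. Lemma \ref{lem:test} now gives a function of the form (\ref{eq:f}), with the $2k$ mappings $\theta\circ S_{I_j}$ and $\theta\circ S_jS_{I_j}$.
\end{proof}

\section{Sharpness of the necessity theorem}\label{sec4}

We show that the number of evaluations in Theorem \ref{thm:main} must grow linearly with $n$, and that polynomial boundedness is indispensable. Both examples come from one construction.

Let $n\ge2$. Call $\alpha:[0,1]^n\setminus\{0\}\to[0,1]$ \emph{admissible} if it is continuous, vanishes when $\max_ir_i=1$, and is Lipschitz on $(0,1)^n$ as a function of $(\log r_1,\dots,\log r_n)$. Define $G_\alpha:\R^n\to\R$ by
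\[
G_\alpha(x):=\begin{cases}x_1^2\,\alpha(r(x)),&x\in U_1,\\0,&x\notin U_1.\end{cases}
\]
Call a flag mapping $\theta:\R^k\to\R^n$ \emph{singular} if its $i$th component is $(c_i+o(1))u_{j_i}$ as $r\to0$, where all $c_i>0$ and $1=j_1<\dots<j_n\le k$. Put $j_{n+1}=k+1$ and $c_{n+1}=c_1^2$. The blocks $B_i=\{j:j_i\le j<j_{i+1}\}$ then partition $[k]$, and
\begin{equation}\label{eq:block}
r_i(\theta(u))=(1+o(1))M_i(u),\qquad M_i(u):=\frac{c_{i+1}}{c_i}\prod_{j\in B_i}r_j(u),\qquad i\in[n].
\end{equation}

\begin{lemma}\label{lem:lift}
Let $\alpha$ be admissible. Then $G_\alpha\in\cD$, and $G_\alpha(\theta(u))/u_1^2$ has a finite limit as $r\to0$ for every nonsingular flag mapping $\theta$. If $\alpha$ has no limit at $0$, then $G_\alpha\notin\cG$.
\end{lemma}

\begin{proof}
A nonzero boundary point of $U_1$ satisfies $x_1\ge\dots\ge x_n\ge x_1^2>0$ and has some ratio equal to $1$. Together with $|G_\alpha(x)|\le x_1^2$, this shows that $G_\alpha$ is continuous. On $U_1$ it is locally Lipschitz, and its $i$th partial derivative is almost everywhere $O(x_1+x_1^2/x_i)=O(1)$. Since it vanishes off $U_1$, it is Lipschitz.

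Let $\theta$ be nonsingular. By (F1), each component is zero or has the form $(c_i+o(1))u_{j_i}$ with $c_i\neq0$. If a component is zero, if some $c_i<0$, or if $j_1>1$, then $G_\alpha(\theta(u))=o(u_1^2)$. Otherwise define $j_{n+1}$ and $c_{n+1}$ as above. The ratio $r_i(\theta(u))$ tends to $0$, $c_{i+1}/c_i$ or $\infty$ according as $j_i<j_{i+1}$, $j_i=j_{i+1}$ or $j_i>j_{i+1}$. The limit vector is nonzero because $\theta$ is nonsingular. The extension of $\alpha$ by zero is continuous on $[0,\infty]^n\setminus\{0\}$, so the asserted limit exists.

Flag mappings of length one are nonsingular, hence $G_\alpha\in\cD$. The last assertion follows from Proposition \ref{prop:flag} and (F5), applied to $\theta(u)=u$.
\end{proof}

\subsection{A lower bound on the number of evaluations}

We allow much more general uses of $G$ than those in (\ref{eq:f}). A scalar germ $f$, in any number of variables, is \emph{built from $N$ evaluations of $G$} if there are $H_1,\dots,H_{N+1}\in\cG$ with
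\[
\gamma_l(x)=G\big(H_l(x,\gamma_1(x),\dots,\gamma_{l-1}(x))\big)\quad(l\in[N]),\qquad
f(x)=H_{N+1}(x,\gamma_1(x),\dots,\gamma_N(x)).
\]
Let $r_{[1]}\ge r_{[2]}$ denote the two largest entries of a vector $r$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge3$ and $\alpha(r)=(1-r_{[1]})\,r_{[2]}/r_{[1]}$. The semialgebraic function $G=G_\alpha$ on $\R^n$ belongs to $\cD\setminus\cG$. Every $f$ built from $N<n/2$ evaluations of $G$ satisfies $\mu(f)=\mup(f)$.
\end{theorem}

\begin{proof}
The function $\alpha$ is admissible and has no limit at $0$, so the first assertion follows from Lemma \ref{lem:lift}.

Apply Lemma \ref{lem:seq}(ii) to a sequence attaining $\mu(f)$. This gives a flag mapping $\theta$ with $v_1,\dots,v_k$ orthonormal and a sequence with $r(u^\nu)\to0$ and $f(\theta(u^\nu))/(u_1^\nu)^2\to\mu(f)$. Since $|G(x)|\le\|x\|^2$, we may assume that $\gamma_l(\theta(u^\nu))/(u_1^\nu)^2\to\lambda_l\in\R$ for $l\in[N]$. By Proposition \ref{prop:flag}, there are flag mappings $\theta_l$ with
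\begin{equation}\label{eq:Hl}
H_l(\theta(u),\lambda_1u_1^2,\dots,\lambda_{l-1}u_1^2)=\theta_l(u)+o(u_1^2)\qquad(r\to0,\ \ l\in[N+1]).
\end{equation}
By Lipschitz continuity, $G(\theta_l(u^\nu))/(u_1^\nu)^2\to\lambda_l$ for $l\le N$. Likewise $\theta_{N+1}(u)/u_1^2\to\mu(f)$ along the sequence, and hence, by (F1), as $r\to0$.

Give the index $j\in[k]$ the weight $\log(1/r_j(u^\nu))>0$. The total weight is $W_\nu=\log(1/u_1^\nu)\to\infty$. For each singular $\theta_l$ with $l\le N$, mark the two blocks that correspond to the two largest numbers $M_i(u^\nu)$ in (\ref{eq:block}). The weight of $B_i$ is $\log(1/M_i(u^\nu))+O(1)$, so these two blocks together have weight at most $2W_\nu/n+O(1)$. Since $2N<n$, for large $\nu$ some index $j_\nu$ lies in no marked block.

Let $P_\nu$ be the curve obtained from $u^\nu$ by decreasing $r_{j_\nu}$ to zero with the other ratios fixed. For each singular $\theta_l$, the two largest $M_i$ stay constant along $P_\nu$ and the others do not increase. Moreover,
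\[
G(\theta_l(u))/u_1^2=c_1^2\,M_{[2]}(u)/M_{[1]}(u)+o(1)\qquad(r\to0),
\]
where $c_1$ and $M$ belong to $\theta_l$. Take arbitrary points $\hat u^\nu\in P_\nu$. Then $r(\hat u^\nu)\to0$, and $G(\theta_l(\hat u^\nu))/(\hat u_1^\nu)^2\to\lambda_l$ for singular $\theta_l$. The same holds for nonsingular $\theta_l$ by Lemma \ref{lem:lift}. Induction on $l$, using (\ref{eq:Hl}), gives $\gamma_l(\theta(\hat u^\nu))/(\hat u_1^\nu)^2\to\lambda_l$, and finally
\[
f(\theta(\hat u^\nu))/\|\theta(\hat u^\nu)\|^2\to\mu(f).
\]
By (F2), each $\theta(P_\nu)$ is a parabola. Given $c<\mup(f)$, we can therefore choose $\hat u^\nu\in P_\nu$ so that the last quotient exceeds $c$. Hence $\mu(f)\ge c$, and the proof is complete.
\end{proof}

\subsection{Larger no-gap calculi}

Fix $\kappa\ge0$ and put $m_\kappa(p)=p(1+\kappa p)/(1-p)$, an increasing function on $(0,1)$. For $r\in(0,1]^k$, define
\[
\rho_j:=1-\log r_j,\qquad
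p_j:=\frac{\rho_1+\dots+\rho_{j-1}}{\rho_1+\dots+\rho_k}\ \ (2\le j\le k),\qquad
\zeta_j:=\frac{m_\kappa(p_j)}{m_\kappa(p_{j+1})}\ \ (2\le j\le k-1).
\]
Thus $\zeta(r)=(\zeta_2,\dots,\zeta_{k-1})\in(0,1)^{k-2}$. For $k\le2$, all conditions on $\zeta$ below are void.

\begin{definition}
The class $\cE_\kappa$ consists of the locally Lipschitz germs $g$ with the following property. For every flag mapping $\theta$, of any length $k$, and every $z\in[0,1]^{k-2}$, there is a flag mapping $\tilde\theta$ with
\begin{equation}\label{eq:expz}
g(\theta(u))=\tilde\theta(u)+o(u_1^2)\qquad\text{as }r\to0,\ \ \zeta(r)\to z.
\end{equation}
\end{definition}

The expansion may now depend on $z$. This causes no gap because every $z$ can be approximated along parabolas with one fixed direction.

\begin{lemma}\label{lem:z}
For every $z\in[0,1]^{k-2}$ and $\eps\in(0,1)$, there are $r_2,\dots,r_k\in(0,\eps)$ such that $\|\zeta(r)-z\|<\eps$ for all small $r_1>0$.
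\end{lemma}

\begin{proof}
We may assume $k\ge3$ and, by approximation, $z\in(0,1)^{k-2}$. Put $T_j=\rho_j+\dots+\rho_k$. As $r_1\downarrow0$, all $p_j$ tend to $1$, and $\zeta_j\to T_{j+1}/T_j$. Prescribe $T_{j+1}=z_jT_j$ for $2\le j<k$. Then $\rho_2,\dots,\rho_k$ are fixed positive multiples of $T_2$, and it suffices to take $T_2$ large.
\end{proof}

\begin{theorem}[Enlargements of the gph-regular class]\label{thm:exp}
For every $\kappa\ge0$, the following assertions hold.
\begin{itemize}
\item[(i)] The class $\cE_\kappa$ is a calculus containing $\cG$. If $g:\R^n\to\R^n$ belongs to $\cE_\kappa$ and has a locally Lipschitz inverse near $0$, then $g^{-1}\in\cE_\kappa$.
\item[(ii)] Let $f,G\in\cE_\kappa$, let $K\ni0$ be a finite union of polyhedra, and suppose that the MSCQ holds. Then {\rm(\ref{eq:S})} implies quadratic growth for $(P)$ at $0$. In particular, $\cE_\kappa$ is no-gap.
\item[(iii)] The class $\cE_\kappa$ contains a function $\Gamma_\kappa:\R^3\to\R$ that is not gph-regular and is definable in the real field with exponentiation.
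\item[(iv)] If $\kappa<\kappa'$, every calculus containing $\Gamma_\kappa$ and $\Gamma_{\kappa'}$ contains a function $f$ with $\mu(f)<0<\mup(f)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Proposition \ref{prop:flag} gives $\cG\subseteq\cE_\kappa$, and length one gives $\cE_\kappa\subseteq\cD$. Closure under pairing is clear. For composition, note that $h(g(\theta(u)))=h(\tilde\theta(u))+o(u_1^2)$ when $h$ is Lipschitz, and apply (\ref{eq:expz}) to $h$ with the same $z$.

Suppose that $g$ and $g^{-1}$ have Lipschitz constant $L$. Fix $k$ and $z$. By Lemma \ref{lem:z}, there are sequences with $r\to0$ and $\zeta(r)\to z$, so $\tilde\theta$ is uniquely determined by $\theta$. Let two flag mappings $\theta,\vartheta$ have the same first $j-1$ vectors, and $j$th vectors $v_j,w_j$. Then $\|\theta(u)-\vartheta(u)\|/u_j\to\|v_j-w_j\|$. By (\ref{eq:expz}), $\tilde\theta$ and $\tilde\vartheta$ have the same first $j-1$ vectors, and
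\[
L^{-1}\|v_j-w_j\|\le\|\tilde v_j-\tilde w_j\|\le L\|v_j-w_j\|.
\]
So $\tilde v_j$ depends only on $v_1,\dots,v_j$, and it is a bi-Lipschitz function of $v_j\in\R^n$. The range of this function is closed, and it is open by invariance of domain; hence it is $\R^n$. Solving successively for $v_1,\dots,v_{k+1}$ shows that every flag mapping occurs as some $\tilde\theta$. Applying $g^{-1}$ to (\ref{eq:expz}) gives $g^{-1}(\tilde\theta(u))=\theta(u)+o(u_1^2)$, as required.

(ii) The $\ell_\infty$-distance $d_\infty(\cdot,K)$ is piecewise linear near $0$. Hence $\Phi:=\max\{f,d_\infty(G(\cdot),K)\}$ is a nonnegative member of $\cE_\kappa$. If quadratic growth fails, there are feasible $x^\nu\to0$, $x^\nu\neq0$, with $\Phi(x^\nu)=o(\|x^\nu\|^2)$. Write $x^\nu=\theta(u^\nu)+o((u_1^\nu)^2)$ as in Lemma \ref{lem:seq}(ii), and assume $\zeta(r(u^\nu))\to z$. By (F1), the flag mapping $\tilde\theta$ in the expansion (\ref{eq:expz}) of $\Phi$ is zero.

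Let $\eta>0$. By Lemma \ref{lem:z} and (F2), there is a vector $w$ with
\[
\Phi(tv_1+t^2w)\le\eta t^2\qquad\text{for all small }t>0.
\]
By the MSCQ and Lipschitz continuity, there are points $x(t)\in\Psi$ with
\[
\|x(t)-tv_1-t^2w\|\le C\eta t^2,\qquad f(x(t))\le C\eta t^2,
\]
where $C$ does not depend on $\eta$. Thus $v_1\in\cT_\Psi$ and $f'(v_1)\le0$, so $f'(v_1)=0$ by (\ref{eq:S}). Any cluster point $\bar w$ of $2(x(t)-tv_1)/t^2$ lies in $\cT_\Psi^2(v_1)$ and satisfies $f''(v_1,\bar w)\le2C\eta$. The unit vector $v_1$ does not depend on $\eta$, so this contradicts (\ref{eq:S}).

Applying the unconstrained case to $f-c\|\cdot\|^2$ with $c<\mup(f)$ gives $\mu(f)=\mup(f)$.

(iii) In three variables,
\[
\zeta_2(r)=\frac{\rho_1}{\rho_1+\rho_2}\cdot\frac{\rho_3}{\rho_2+\rho_3}\cdot\frac{1+\kappa p_2}{1+\kappa p_3}.
\]
Put $\alpha_\kappa(r):=(1-r_{[1]})\zeta_2(r)$. We first show that $\alpha_\kappa$ extends to an admissible function. The function $\zeta_2\le1$ is a quotient of products of linear forms in $\rho$ whose nonzero coefficients lie in $[1,1+\kappa]$. Since all $\rho_j\ge1$, its gradient in $\rho$ is bounded. Next let $r\to\bar r\ne0$, where $\bar r$ has a zero coordinate. If $\bar r_2=0$, one of the first two factors tends to $0$. If $\bar r_2>0$, both converge, and the third factor tends to $1$ because $p_3-p_2\to0$. This gives the continuous extension. It also shows that
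\begin{equation}\label{eq:bdry}
\alpha_\kappa(\bar r)\text{ does not depend on }\kappa\text{ when }\bar r\ne0\text{ and }\bar r_1\bar r_2\bar r_3=0.
\end{equation}

Let $\Gamma_\kappa:=G_{\alpha_\kappa}$, which is definable from the logarithm. As $r\to0$,
\begin{equation}\label{eq:diag}
\alpha_\kappa(r)\to\frac{3+\kappa}{4(3+2\kappa)}\qquad\text{along }r_1=r_2=r_3,
\end{equation}
whereas $\alpha_\kappa(r)\to1$ along $\rho_1=\rho_3=\rho_2^2$. So $\Gamma_\kappa\notin\cG$ by Lemma \ref{lem:lift}.

By the same lemma, (\ref{eq:expz}) needs to be checked only for singular $\theta$. Then (\ref{eq:block}) gives $\rho_i(\theta(u))=(1+o(1))\sum_{j\in B_i}\rho_j(u)$. Hence, for $i=2,3$,
\[
p_i(\theta(u))\sim p_{j_i}(u),\qquad1-p_i(\theta(u))\sim1-p_{j_i}(u).
\]
It follows that
\[
\frac{\Gamma_\kappa(\theta(u))}{u_1^2}=(c_1^2+o(1))\frac{m_\kappa(p_{j_2}(u))}{m_\kappa(p_{j_3}(u))}
=(c_1^2+o(1))\prod_{j\in B_2}\zeta_j\ \longrightarrow\ c_1^2\prod_{j\in B_2}z_j .
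\]
Thus $\Gamma_\kappa\in\cE_\kappa$.

(iv) Put $E=\Gamma_\kappa-\Gamma_{\kappa'}$. By (\ref{eq:diag}), $E/u_1^2$ tends to a number $2\delta>0$ along $r_1=r_2=r_3\to0$. A parabola in $U_{1/2}$ is a nonsingular flag mapping of length one. As in the proof of Lemma \ref{lem:lift}, its ratios converge to some $\bar r\ne0$, and their product $u_1$ tends to zero. By (\ref{eq:bdry}), $E/u_1^2\to0$ along the parabola. Lemma \ref{lem:test} applies with $E_1=\delta u_1^2-E$.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dich}
Fix an o-minimal structure on the real field. Among the no-gap calculi consisting of definable germs, there is a largest one if and only if the structure is polynomially bounded. In that case it is the class of definable gph-regular germs.
\end{corollary}

\begin{proof}
The definable members of a no-gap calculus form a no-gap calculus. If the structure is polynomially bounded, Theorem \ref{thm:main} shows that every definable no-gap calculus is contained in $\cG$. Otherwise $\Gamma_0$ and $\Gamma_1$ are definable by (O3). By Theorem \ref{thm:exp}, each belongs to a definable no-gap calculus, and no such calculus contains both.
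\end{proof}

\section{Application to bilevel problems}\label{sec5}

Let $y(\cdot)$ be a single-valued local solution mapping of a lower-level problem with parameter $x\in\R^n$, translated so that $y(0)=0$. We make two assumptions.
\begin{itemize}
\item[(A1)] The mapping $y(\cdot)$ is locally Lipschitz and second-order directionally differentiable at $0$.
\item[(A2)] The germ $y(\cdot)$ is definable in a polynomially bounded o-minimal structure.
\end{itemize}
Assumption (A2) holds, for example, if the lower-level objective and constraint functions are semialgebraic or real analytic and $y(x)$ is the unique minimizer in a fixed small closed ball.

A leader facing $N$ independent copies of this follower solves
\[
(BP_N)\qquad\min_z\ F(z,y^1,\dots,y^N)\quad{\rm s.t.}\quad Q(z,y^1,\dots,y^N)\le0,\qquad y^l=y(\theta_l(z)),\ \ l\in[N],
\]
where $F$, $Q$ and the $\theta_l$ are $C^2$ and vanish at the origin. The copies can be merged into one lower-level problem by adding their objectives. After substituting the $y^l$, this is the implicit reformulation used in \cite{LXZ} for bi-local solutions. The MSCQ and condition (\ref{eq:S}) refer to this reformulation, as in \cite[Theorem 4.9]{LXZ}.

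\begin{theorem}\label{thm:bilevel}
Under {\rm(A1)} and {\rm(A2)}, the following are equivalent:
\begin{itemize}
\item[(i)] $y(\cdot)$ is second-order gph-regular at $0$;
\item[(ii)] for every $N$ and every problem $(BP_N)$ satisfying the MSCQ, condition {\rm(\ref{eq:S})} implies quadratic growth at $0$;
\item[(iii)] for every $N\le2n$ and every problem $(BP_N)$ satisfying the MSCQ, with linear $F$ and quadratic $Q$ and $\theta_l$, condition {\rm(\ref{eq:S})} implies that $0$ is a local minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
Under (i), the data of the reformulation belong to $\cG$, so (ii) follows from \cite[Section 3]{LXZ} or from Theorem \ref{thm:exp}(ii). Clearly (ii) implies (iii).

Suppose that (i) fails, and let $f$ be the function (\ref{eq:f}) for $G=y(\cdot)$. With leader variable $z=(u,s)$, consider
\[
\min\ s\quad{\rm s.t.}\quad q_i(u)+\sum_{l=1}^N\langle a_{il},y^l\rangle\le s\ \ (i\in[2k]),\qquad y^l=y(\theta_l(u))\ \ (l\in[N]).
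\]
The feasible set is the epigraph of $f$. The MSCQ holds, since increasing $s$ by the largest violation restores feasibility. Every tangent direction $(d,d_s)$ satisfies $d_s\ge f'(d)\ge0$. If it is nonzero and $d_s=0$, then $d\ne0$ and $f'(d)=0$. Every second-order tangent vector $(w,w_s)$ then satisfies
\[
w_s\ge f''(d,w)\ge2\mup(f)\|d\|^2>0.
\]
So (\ref{eq:S}) holds. Since $\mu(f)<0$, the origin is not a local minimizer, and (iii) fails.
\end{proof}

Both cases in the proof of Theorem \ref{thm:main} occur for simple convex followers.

\begin{example}[A second-order cone follower]
Let the follower project $(0,x)\in\R\times\R^2$ onto the second-order cone. The solution is $y(x)=\frac12(\|x\|,x)$, so the leader can form
\[
f(x)=\big|\,\|x\|-x_1-\|x\|^2\big|-\tfrac12\|x\|^2.
\]
Here $f'(d)=\|d\|-d_1$ vanishes only on the ray through $(1,0)$. Along parabolas with this direction, $\|x\|-x_1=O(t^3)$, so $\mup(f)=\frac12$. On the cardioid $\|x\|^2=\|x\|-x_1$ we have $f=-\frac12\|x\|^2$, so $\mu(f)=-\frac12$.

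In particular, the Euclidean norm on $\R^2$ is not gph-regular at $0$, contrary to \cite[Example 2.10]{LXZ}. The first-order remainder of $\|d+\frac12tw(t)\|$ in that example can be of order $t^2\|w(t)\|^2$, which need not be $o(t)$. The theorems of \cite{LXZ} do not use the example.
\end{example}

\begin{example}[A quadratic program without constant rank]
Consider the follower
\[
\min_y\ \tfrac12y_1^2+y_2\quad{\rm s.t.}\quad y_2\ge0,\quad y_2\ge x_2^2-x_1^3-x_2y_1.
\]
At the origin, the Mangasarian--Fromovitz constraint qualification and the strong second-order sufficient condition hold, while the constant rank condition fails. The solution has $y_1(x)=0$ if $x_2=0$, and otherwise
\[
y_1(x)=x_2\,\Pi_{[0,1]}\big(1-x_1^3/x_2^2\big),
\]
where $\Pi_{[0,1]}$ is the projection onto $[0,1]$. This function is continuous and has bounded gradient on each piece near $0$. Along each parabola it is eventually rational in $t$. So (A1) and (A2) hold, and $y'(d)=(d_2,0)$ is even linear. Let
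\[
f(x)=|y_1(x)-x_1^2|-\tfrac12x_1^2+\max\{0,-x_1\}.
\]
Then $f'(d)>0$ except on the ray through $(1,0)$. Along parabolas with this direction, eventually $y_1=0$, so $\mup(f)=\frac12$. For small $x_1>0$, some $x_2\in(x_1^{3/2},2x_1^{3/2})$ satisfies $y_1(x)=x_1^2$, and there $f=-\frac12x_1^2$. Thus $\mu(f)=-\frac12$, and $y(\cdot)$ is not gph-regular.
\end{example}

\section{Conclusions}\label{sec6}

Among Lipschitz, second-order directionally differentiable germs definable in a polynomially bounded o-minimal structure, the gph-regular ones form the largest no-gap calculus. Any other such germ on $\R^n$ yields a false certificate of local optimality after at most $2n$ evaluations, and $n/2$ evaluations can be necessary. In every other o-minimal structure, larger no-gap calculi exist but none is largest. For bilevel programs satisfying (A1) and (A2), any lower-level hypothesis that validates the parabolic sufficient condition for all leaders and all numbers of copies must imply gph-regularity of the solution mapping. We have not determined the exact worst-case number of evaluations between $n/2$ and $2n$.

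\end{document}
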